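# THE NUMBER OF CELLS NEEDED FOR DISTRIBUTION-FREE DISCOVERY OF COMPOSITIONAL EXPRESSION CHANGES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A single-cell RNA-seq experiment reads thousands of genes in each cell, so every gene comes with much information about the cells in which it was measured. Gene-level tools for comparing two conditions, such as MAST[1] and scDD[2], use little of it. Ma, Korthauer, Kendziorski and Newton[3] proposed to use it through a *compositional model*, in which conditions differ only in the frequencies of cell subtypes. Their method, scDDboost, clusters the cells and then scores each gene for differential distribution. The evidence for its added power is numerical, and its error assessment rests on the model and on the chosen number of subtypes.

This leaves two questions. How large can the gain from subtype structure be? And how much of it survives if the error guarantee may not depend on the model?

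We call a rule *valid* if it controls the false discovery proportion in finite samples whenever the cells are independent draws from two populations. Nothing else is assumed: genes may be arbitrarily dependent, and subtypes need not exist. Power is measured under the compositional model, with any number of unknown subtypes and with genes independent given the subtype. Let $d$ measure the change in composition, let $s$ measure how much a gene varies between subtypes, and let a fixed fraction of the $G$ genes have effects of size at least $\epsilon$.

Tests that are valid gene by gene can need of order $\epsilon^{-2}$ cells, however they use the rest of the genome. We show that the optimal order for a valid list is

$$\frac{d^2+s^2+G^{-1/2}}{\epsilon^2}\qquad\text{when } G\epsilon^2\ge d^2,$$

with one further term otherwise (Theorem 2). The upper bound requires $ds=o(\epsilon G^{1/4})$ and a mild cap on the subtype variation of any one gene. It is attained in polynomial time, without clustering and without choosing a number of subtypes. The saving can thus reach a factor $\sqrt G$, and no more. Effects of size close to $1/n$ can be discovered from $n$ cells per condition. When $d^2+s^2\ge G^{-1/2}$, assuming the model would not reduce the order of the sample size.

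Two further results complete the picture. Given an accurate classifier for finitely many subtypes, a long list of weakly varying genes from any method, scDDboost included, can be certified on held-out cells down to the model-based standard error (Theorem 3). When the condition also acts within subtypes, we find the exact limiting length of the longest valid list, in a binary expression model with polynomially weak effects (Theorem 4). There a Christoffel function takes the place of the local false discovery rate.

That an intermediate variable can sharpen estimation when its role is assumed goes back to Cox[4]. Multiple testing with side information[5, 6] and oracle theory for the two-groups model[7] start from gene-level statistics and restrict their dependence. The closest work concerns counting non-null effects among independent Gaussian statistics[8, 9, 10]. In particular, Brennan, Vinayak and Jamieson[10] show that a fixed non-null fraction in a two-point mixture can be estimated down to effects of $G^{-1/4}$ standard errors, and no further. Our term $G^{-1/2}$ has the same origin, as does the radius of honest confidence balls[11, 12]. Here the affected genes must be identified, their ranking must be learned from the cells, and the guarantee must hold under unknown dependence. To our knowledge, the sample complexity of this problem has not been determined before.

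## 2. Modeling

2.1. **Data, error criterion, and parameters.** We observe $n$ independent cells from each of two laws $P^1,P^2$ on $\mathbb N^G$, and the two samples are independent. Gene $g$ has marginal laws $f_g^1,f_g^2$. It is *equivalently distributed*, written $g\in\mathrm{ED}$, if these are equal. For a list $R$ of genes, put $\mathrm{FDP}(R)=|R\cap \mathrm{ED}|/\max(1,|R|)$.

Fix $q\in(0,1/2)$ and $\alpha\in(0,1)$. A possibly randomized rule $R$ is *valid* if

$$P\{\mathrm{FDP}(R)>q\}\le\alpha\quad\text{for every pair }(P^1,P^2).$$

This is exceedance control[13]. It bounds the false discovery rate by $q+\alpha$.

Effects are measured through fixed scores $h_g:\mathbb N\to[0,1]$, each attaining both 0 and 1. The detection indicator $1[x>0]$ is an example. A gene is *binary* if it takes just two values, with scores 0 and 1. Pair the cells across conditions and set

$$Z_{g,c}=h_g(X^1_{g,c})-h_g(X^2_{g,c}),\qquad \theta_g=\mathbb E Z_{g,c}.$$

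The vectors $Z_c$ are i.i.d. in $[-1,1]^G$, and $\theta_g=0$ for $g\in\mathrm{ED}$. We write $\operatorname{avg}$ for an arithmetic mean.

In a *compositional model*, each cell has an unobserved subtype $z\in\{1,\dots,K\}$, with law $\phi$ in condition 1 and $\psi$ in condition 2. Given $z=k$, expression does not depend on the condition. To this formulation from [3] we add that genes are independent given $z$. No parametric form is imposed. Discard empty subtypes, let $\mu_{g,k}$ be the mean score of gene $g$ in subtype $k$, and put

$$w_k=\frac{\phi_k+\psi_k}2,\quad e_k=\frac{\phi_k-\psi_k}{w_k},\quad \bar\mu_g=\sum_kw_k\mu_{g,k},\quad s_g^2=\sum_kw_k(\mu_{g,k}-\bar\mu_g)^2 .$$

Then $|e_k|\le2$, $\sum_k w_ke_k=0$, and

$$\theta_g=\sum_kw_ke_k(\mu_{g,k}-\bar\mu_g).\tag{1}$$

Fix $\kappa\in(0,1/2)$. For $0<d\le1$, $0<s\le1/4$ and $0<\epsilon\le ds$, let $\mathcal C(d,s,\epsilon)$ contain the compositional models, with any $K$, for which

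$$\sum_kw_ke_k^2\le d^2,\qquad \operatorname{avg}_g s_g^2\le s^2,\qquad \max_g s_g^2\le\sqrt G\,s^2,$$

and for which $D=\{g:|\theta_g|\ge\epsilon\}$ has at least $\kappa G$ members. By (1), these conditions already force $\epsilon\le ds/\sqrt\kappa$. The cap on $\max_g s_g^2$ is automatic when $4s^2\ge G^{-1/2}$, so strong marker genes are then allowed. The *power* of a rule is $\mathbb E|R\cap D|/|D|$.

2.2. **Checking predicted effects.** We use the model to predict the effects and then check the prediction on other cells. The check averages over genes, so its accuracy depends on their unknown correlations.

In this subsection $Z_1,\dots,Z_{n_0}$ are any i.i.d. vectors in $[-1,1]^L$, with mean $\theta$ and covariance $\Sigma$. For even $m\ge2$, define

$$\rho_m=\big(\operatorname{avg}_{g,g'}\Sigma_{gg'}^m\big)^{1/m}.$$

Suppose $n_0\ge2m$. Divide the vectors $Y_c=(Z_{2c}-Z_{2c-1})/2$ into $m$ batches of size $N=\lfloor n_0/(2m)\rfloor$, and let $\hat M^l$ be the average of $Y_cY_c^T$ in batch $l$. For a level $a\in(0,1)$, set

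$$S=\operatorname{avg}_{g,g'}\prod_{l=1}^m\hat M^l_{gg'},\qquad \hat\rho=2(2S)^{1/m}+\frac{16m}{aN}.\tag{2}$$

**Lemma 1.** *We have $S\ge0$, $\ \mathbb E\hat\rho\le2\rho_m+16m/(aN)$, and $P(\rho_m>x\hat\rho)\le a/x$ for all $x\ge1$.*

For $m=2$, related estimators are studied in [12]. What we need is a remainder of order $1/n_0$, in every dimension and for every even $m$.

Next let $F_g$ be polynomials of degree at most $n_0$, and write $F_g^{[r]}=F_g^{(r)}/r!$. In $F_g(y)$, replace each power $y^r$ by the average product of $r$ distinct observations among $Z_{g,1},\dots,Z_{g,n_0}$. Average the result over $g$ and call it $\hat F$. Hoeffding's decomposition[14] gives the following.

**Lemma 2.** *We have $\mathbb E\hat F=\operatorname{avg}_gF_g(\theta_g)$ and*

$$\operatorname{Var}\hat F=\sum_{r=1}^{n_0}\binom{n_0}{r}^{-1}\operatorname{avg}_{g,g'}F_g^{[r]}(\theta_g)F_{g'}^{[r]}(\theta_{g'})\,\Sigma_{gg'}^r .$$

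For a fixed prediction $t$, let $\Delta(t)=\operatorname{avg}_g(\theta_g-t_g)^2$. Let $\hat\Delta(t)$ be the statistic $\hat F$ for $F_g(y)=(y-t_g)^2$. With $\hat\rho$ computed for $m=2$ from $n_0$ other observations, put

$$U(t)=2\hat\Delta(t)+\frac{8\hat\rho}{an_0}.\tag{3}$$

**Lemma 3.** *We have $P\{\Delta(t)>U(t),\ \rho_2\le\hat\rho\}\le a$. For fixed $a$, uniformly in $t$, in $L$ and in the law of $Z$,*

$$U(t)\le3\Delta(t)+O_P(\rho_2/n_0+n_0^{-2}),\qquad \Delta(t)\le U(t)+O_P(\rho_2/n_0).$$

2.3. **Method structure.** A null gene with $|t_g|\ge x$ contributes at least $x^2$ to $G\Delta(t)$. An upper bound on $\Delta(t)$ therefore limits the number of such genes, even if none of them can be tested alone.

Both algorithms below take $n\ge16$ and split the pairs into four folds of size $n_0=\lfloor n/4\rfloor$. The first predicts effects by projecting on principal components, with the diagonal deleted as in [15].

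---

**Algorithm 1** (predict and check), with $a=\alpha/3$

**Input:** $n$ pairs of cells. **Output:** a list $R$ and predicted effects $t$.

1. Fold 1: keep one cell of each pair by a fair coin, giving score vectors $V_c$. Put $A_c=(V_{2c}-V_{2c-1})/\sqrt2$. Let $\hat B$ be $\operatorname{avg}_cA_cA_c^T$ with its diagonal set to zero. Let $\Pi$ project on eigenvectors for the $J=\lfloor\sqrt G\rfloor$ largest eigenvalues of $\hat B$.
2. Fold 2: compute the mean $\bar Z$. The two candidate predictions are $\Pi\bar Z$ and $\bar Z$.
3. Fold 3: compute $\hat\rho$ from (2) with $m=2$.
4. Fold 4: compute (3) for both candidates. Let $t$ be the one with smaller $U$.
5. Return the largest set $R_x=\{g:|t_g|\ge x\}$, $x>0$, with $G\,U(t)\le qx^2|R_x|$. If there is none, return the empty list.

---

The second algorithm certifies a list supplied by another method. For odd $T\ge1$, define a polynomial $F_T$ of degree $2T-2$ by

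$$F_T(2\sin\vartheta)=\Big(\frac{\sin T\vartheta}{T\sin\vartheta}\Big)^2 .$$

This Fejér kernel approximates the indicator of zero, following Jin[8]. We apply it to a low-variance surrogate $W$ for $Z$, and check separately that the surrogate has nearly the right mean.

---

**Algorithm 2** (certify a list), with $a=\alpha/4$

**Input:** $n$ pairs of cells, and a list $R$ and cell classifier $\hat z$ obtained without them. **Output:** a bound $\hat q$.

All vectors below are restricted to the genes in $R$.

1. Fold 1: compute the empirical version $\hat e_k$ of $e_k$ from the labels $\hat z$, with $0/0=0$, and the pooled mean scores $\hat\mu_g$. Put $\sigma=\max_k|\hat e_k|$, and return 1 if $\sigma=0$. For the remaining pairs define
$$W_{g,c}=\tfrac12\sum_{j=1,2}\hat e_{\hat z(X^j_c)}\{h_g(X^j_{g,c})-\hat\mu_g\}.$$
2. Folds 2 and 3: compute $\hat\rho$, with $m=2$, for $W/\sigma$ on fold 2. Compute $U(0)$ for $(Z-W)/3$ using both folds. Put $\zeta=\hat\rho+9n_0\max\{U(0),0\}/\sigma^2$.
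3. Let $T$ be the largest positive odd integer with $98T^2\le n_0\log(1/\zeta)$. Return 1 if there is none.
4. Fold 4: compute $\hat F$ for $W/\sigma$ with every $F_g=F_T$. Return $\hat q=\hat F+(1+a^{-1/2})\zeta^{1/4}$.

---

**Theorem 1.** *Let $P^1,P^2$ be arbitrary and $n\ge16$.*

*(a) With probability at least $1-\alpha$, at most $q|R|$ genes in the list of Algorithm 1 have $\theta_gt_g\le0$. So the rule is valid, and remains so if wrong signs count as errors.*

*(b) For any nonempty list and any classifier, Algorithm 2 satisfies $P\{\mathrm{FDP}(R)\le\hat q\}\ge1-\alpha$.*

All proofs are in the appendices.

## 3. Operating Characteristics

3.1. **Number of cells.** Let $G\to\infty$, with $n,d,s,\epsilon$ depending on $G$ and with $q,\alpha,\kappa$ fixed. Define

$$n^*=\frac1{\epsilon^2}\left[s^2+d^2+\min\Big(1,\frac{d^4}{G\epsilon^2}\Big)+\frac1{\sqrt G}\right].\tag{4}$$

**Theorem 2.**

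*(a) If $n/n^*\to\infty$ and $ds=o(\epsilon G^{1/4})$, the power of Algorithm 1 tends to one uniformly over $\mathcal C(d,s,\epsilon)$.*

*(b) If $n/n^*\to0$, every valid rule has minimum power at most $\alpha+o(1)$ over $\mathcal C(d,s,\epsilon)$. This holds even if the rule knows $d,s,\epsilon$ and the minimum is taken over models with two subtypes.*

*(c) If the term $1/\sqrt G$ is deleted from (4), then (b) also holds for rules that need only control the error under compositional models.*

The term $s^2$ is the cost of learning the change in composition, and $d^2$ is the cost of learning how each gene varies between subtypes. The third term is the cost of not observing the subtypes; it is at most $d^2$ when $G\epsilon^2\ge d^2$. The last term is the cost of checking the model. By (c), that check does not change the order of the sample size when $d^2+s^2\ge G^{-1/2}$.

For example, take $d=s=G^{-1/4}$ and $\epsilon=G^{-1/2}$. Then $n^*\asymp\sqrt G=1/\epsilon$, whereas gene-by-gene testing needs of order $G$ cells (Section 4.1).

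The side condition in (a) holds whenever $\epsilon\asymp ds$, as with two subtypes and genes of comparable contrast. Algorithm 1 uses none of $d,s,\epsilon,\kappa$ or $K$. The number of subtypes may even exceed the number of cells, a regime close to the one flagged as a risk in [3].

3.2. **Certifying a given list.** With known labels and frequencies, estimating the subtype means in (1) gives a standard error of order $d/\sqrt n$. Algorithm 2 resolves effects on this scale, although the ordinary standard error is $1/\sqrt n$. The list may be a vanishing fraction of the genome.

**Theorem 3.** *Consider compositional models with $K$ fixed and all $w_k$ bounded away from zero. Put $d^2=\sum_kw_ke_k^2$ and $s_R^2=\operatorname{avg}_{g\in R}s_g^2$. Suppose that $\hat z$ misclassifies a new cell with probability $o(n^{-1/2})$ in each condition, and that*

$$n^{-1/2}+s_R+|R|^{-1/4}=o(d).$$

*Then for every fixed $x>0$,*

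$$\hat q\le\frac{|\{g\in R:\ |\theta_g|\le xd/\sqrt n\}|}{|R|}+o_P(1).$$

The bound therefore counts as false only those genes whose effects are negligible against the model-based standard error. Since $x$ is arbitrary, any fixed fraction of the cells suffices as the held-out sample. The classifier may use the listed genes.

## 4. Theoretical issues

4.1. **No gain for a single gene.** The gain in Theorem 2 belongs to lists. A standard comparison of experiments rules it out for individual tests.

**Proposition 1.** *Suppose a test of $g\in\mathrm{ED}$, which may use all genes, has level $a$ for every $(P^1,P^2)$. Then its power is at most $a+\mathrm{TV}\{(f_g^1)^{\otimes n},(f_g^2)^{\otimes n}\}$.*

For a binary gene with success probabilities in $[1/4,3/4]$ and effect $\epsilon$, this bound is $a+O(\epsilon\sqrt n)$. The class $\mathcal C(d,s,\epsilon)$ contains a model in which all genes are of this kind (Appendix D). If $n\epsilon^2\to0$, distribution-free familywise error control has power at most $\alpha+o(1)$ there. The unweighted Benjamini–Hochberg rule at level $q$, applied to any distribution-free p-values, has power at most $q+o(1)$.

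4.2. **Effects within subtypes.** The compositional model may explain only part of each effect. To study this, start from a compositional model with binary genes and all $\mu_{g,k}\in[1/4,3/4]$. Give gene $g$ a *direct effect* $\delta_g$: its success probability in subtype $k$ becomes $\mu_{g,k}+\delta_g/2$ in condition 1 and $\mu_{g,k}-\delta_g/2$ in condition 2. This adds $\delta_g$ to (1). The gene is equivalently distributed exactly when the total effect $\theta_g$ is zero.

Suppose the compositional effects (1) are uniformly $O(\epsilon)$. Divide the genes into a fixed number of known classes, for instance by their compositional effects, and let class $i$ have limiting proportion $\omega_i>0$. Draw the direct effects so that $\theta_g=\epsilon u_g$, with the $u_g$ independent. In class $i$, $u_g$ has a fixed law $\nu_i$ of bounded support. A rule may know everything in this description except the $u_g$. It must still be valid for all $(P^1,P^2)$.

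The Christoffel function of $\nu$ at zero[16] is

$$\Lambda_\ell(\nu)=\inf\Big\{\int p^2d\nu:\ p\text{ a polynomial},\ \deg p\le\ell,\ p(0)=1\Big\}.$$

Define

$$Y_\ell=\max\Big\{\sum_ix_i:\ 0\le x_i\le\omega_i,\ \sum_ix_i\{\Lambda_\ell(\nu_i)-q\}\le0\Big\}.\tag{5}$$

**Theorem 4.** *In this setting let $G\to\infty$ and $n\epsilon^2=G^{-\gamma}$, where*

$$\frac1{2\ell+2}<\gamma<\frac1{2\ell}$$

*for an integer $\ell\ge0$, with $1/0=\infty$. Suppose $\max_gs_g^2+1/n=o(n\epsilon^2)$ and $q\ne\min_i\Lambda_\ell(\nu_i)$. Then for every $\eta>0$:*

*(a) some valid rule has $P\{|R|\ge(Y_\ell-\eta)G\}\to1$;*

*(b) every valid rule has $P\{|R|>(Y_\ell+\eta)G\}\le\alpha+o(1)$.*

An analyst who trusted the laws $\nu_i$ would solve (5) with the local false discovery rates $\nu_i(\{0\})$. Theorem 4 says that validity replaces these rates by $\Lambda_\ell(\nu_i)$, and costs nothing else in the limit. The attainable length changes in steps, at $\gamma=1/2,1/4,1/6,\dots$.

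For $\nu$ not concentrated at zero, $\Lambda_1(\nu)=\operatorname{Var}(u)/\mathbb Eu^2$. Nearly the full factor $\sqrt G$ is thus retained when direct effects are a small enough part of the total. In contrast, suppose there is one class and $\nu$ is uniform on $[0,1]$. The Legendre expansion gives $\Lambda_\ell=(\ell+1)^{-2}$. At $q=0.05$, almost all genes can be listed for $1/10<\gamma<1/8$, whereas $Y_\ell=0$ for $1/8<\gamma<1/6$.

## 5. Discussion

The gain sought in [3] can be polynomial in the number of genes, and it does not require trust in the compositional model. The model serves to predict effects. Their aggregate accuracy can then be verified with far fewer cells than a single test would need.

Several limits should be kept in view. Validity needs independent cells, so donor or batch effects that make cells dependent are not covered. The power results assume that genes are independent given the subtype, and they concern effects visible through the chosen scores. Theorem 2 treats a fixed fraction of affected genes; for sparse alternatives we give a certificate but no optimal rate. Finally, the constants come from Chebyshev's inequality and are conservative, and we have not evaluated the algorithms on data.

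## Appendix A

Throughout the appendices, $C$ denotes a constant that may change from line to line.

*Proof of Lemma 1.* Put $M=\mathbb EYY^T=\Sigma/2$ and $r=\rho_m/2$. For independent copies $Y_1,\dots,Y_m$, let $H=\operatorname{avg}_g\prod_lY_{g,l}$, so that $|H|\le1$. The statistic $S$ is the average of $H^2$ over all choices of one vector from each batch. Hence $S\ge0$ and $\mathbb ES=\mathbb EH^2=r^m$. Jensen's inequality gives the bound on $\mathbb E\hat\rho$.

For pairs $i=(g_1,g_2)$ and $i'=(g_3,g_4)$, let $Q_{ii'}=\mathbb EY_{g_1}Y_{g_2}Y_{g_3}Y_{g_4}$. Independence of the batches gives

$$\mathbb ES^2=\operatorname{avg}_{i,i'}\{(1-1/N)M_iM_{i'}+Q_{ii'}/N\}^m .$$

Also $\operatorname{avg}_{i,i'}Q_{ii'}^m=\mathbb EH^4\le\mathbb EH^2=r^m$. Since $m$ is even, Minkowski's inequality yields $\mathbb ES^2\le(r^2+r/N)^m$.

If $r\le8mx/(aN)$, then $\rho_m\le x\hat\rho$ surely. Otherwise

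$$\frac{\operatorname{Var}S}{(\mathbb ES)^2}\le\Big(1+\frac1{Nr}\Big)^m-1\le e^{a/(8x)}-1\le\frac a{4x}.$$

By Chebyshev's inequality, $S\ge r^m/2$ with probability at least $1-a/x$. On that event $\rho_m\le\hat\rho$. □

*Proof of Lemma 2.* The substitution produces the unique symmetric function of $Z_{g,1},\dots,Z_{g,n_0}$ that is affine in each argument and equals $F_g$ on the diagonal. By Taylor's formula it therefore equals

$$\sum_{r=0}^{n_0}F_g^{[r]}(\theta_g)\binom{n_0}r^{-1}\sum_{|I|=r}\ \prod_{c\in I}(Z_{g,c}-\theta_g).$$

Products over different sets $I$ are orthogonal. Products for $g$ and $g'$ over the same set $I$ have inner product $\Sigma_{gg'}^{|I|}$. □

*Proof of Lemma 3.* Write $\Delta=\Delta(t)$. Lemma 2 and the Cauchy–Schwarz inequality give $\operatorname{Var}\hat\Delta\le4\Delta\rho_2/n_0+4\rho_2^2/n_0^2$. So for any $b\in(0,1)$, with probability at least $1-b$,

$$|\hat\Delta-\Delta|\le2\sqrt{\frac{\Delta\rho_2}{bn_0}}+\frac{2\rho_2}{n_0\sqrt b}\le\frac\Delta2+\frac{4\rho_2}{bn_0}.$$

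Taking $b=a$ proves the first claim. The others follow because $b$ is arbitrary and $\hat\rho=O_P(\rho_2+1/n_0)$. □

*Proof of Proposition 1.* Replace the marginal of gene $g$ in $P^2$ by $f_g^1$, keeping a version of the conditional law of the other genes given gene $g$. The new pair satisfies the null. The law of the data changes, in total variation, by exactly the stated amount. □

## Appendix B

*Proof of Theorem 1(a).* Condition on folds 1 and 2. By Lemmas 1 and 3, with probability at least $1-3a$ both candidates have $\Delta\le U$. Each $g\in R_x$ with $\theta_gt_g\le0$ has $(\theta_g-t_g)^2\ge x^2$. For the returned set, the number of such genes is at most $GU(t)/x^2\le q|R_x|$. □

*Proof of Theorem 2(a).* It suffices to treat an arbitrary sequence of models in the class. Since $n^*\ge2ds/\epsilon^2\ge2/\epsilon$, we have $n\epsilon\to\infty$.

**Step 1: covariance.** Let $\mu_k=(\mu_{g,k})_g$, and let $B$ be the covariance of $\mu_z$ for $z\sim w$. Thus $B_{gg}=s_g^2$. The covariances of $\mu_z$ under $\phi$ and under $\psi$ sum to a matrix $B'$ with $0\preceq B'\preceq2B$. By conditional independence, $\Sigma$ is $B'$ plus a diagonal matrix with entries in $[0,1/2]$. Since $|B'_{gg'}|\le2s_gs_{g'}$, on any set of $L$ genes we have

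$$\rho_m\le L^{-1/m}+2(\operatorname{avg}_gs_g^m)^{2/m}.\tag{6}$$

In particular, $\rho_2/n+n^{-2}=o(\epsilon^2)$.

**Step 2: comparing $\hat B$ with its signal part.** Let $N=\lfloor n_0/2\rfloor$. The labels $z_c$ of the cells kept in fold 1 are i.i.d. from $w$. The $N\times G$ matrix with rows $A_c$ is $M+\Xi$, where $M$ has rows $y_c=(\mu_{z_{2c}}-\mu_{z_{2c-1}})/\sqrt2$. Given the labels, $\Xi$ has independent, centered, uniformly bounded entries. Put $B_N=M^TM/N$, and let $\Pi_M$ project on the column space of $M$, which has dimension at most $G$.

We use two standard net bounds for the operator norm[17, Chapter 4], conditionally on the labels:

$$\|\Pi_M\Xi\|^2=O_P(G),\qquad \big\|\Xi^T\Xi/N-\mathbb E(\Xi^T\Xi/N\mid z)\big\|=O_P\big(\sqrt{G/N}+G/N\big).$$

For the first, apply Hoeffding's inequality to $x^T\Xi v$ for fixed unit vectors, with $x$ in the range of $\Pi_M$. For the second, apply Bernstein's inequality to $\|\Xi v\|^2/N$, an average of independent squared sub-Gaussian variables. In both cases take a union bound over $1/4$-nets of size at most $9^G$. The conditional expectation above is diagonal, so the off-diagonal part of $\Xi^T\Xi/N$ obeys the second bound too.

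The cross term $\Gamma=(M^T\Xi+\Xi^TM)/N$ satisfies, for unit $v$,

$$|v^T\Gamma v|=\tfrac2N|\langle Mv,\Pi_M\Xi v\rangle|\le\tfrac12v^TB_Nv+\tfrac2N\|\Pi_M\Xi\|^2 .$$

Taking coordinate vectors for $v$ also bounds the diagonal of $\Gamma$. Further, $\mathbb E(B_N)_{gg}=s_g^2$ and $\sum_g\operatorname{Var}(B_N)_{gg}\le Gs^2/N$. Hence $\max_g(B_N)_{gg}\le\sqrt Gs^2+O_P(\sqrt{G/N})$. Together these bounds give

$$\tfrac12B_N-\tau I\preceq\hat B\preceq\tfrac32B_N+\tau I,\qquad \tau=O_P(\tau_0),\quad \tau_0=\sqrt Gs^2+\sqrt{G/n}+G/n.$$

The $(J+1)$-th largest eigenvalue of $B_N$ is at most $\operatorname{tr}B_N/(J+1)=O_P(\sqrt Gs^2)$. By the upper comparison, that of $\hat B$ is at most $O_P(\tau_0)$. The lower comparison then gives

$$v^TB_Nv\le O_P(\tau_0)\|v\|^2\quad\text{simultaneously for all } v \text{ with }\Pi v=0.\tag{7}$$

**Step 3: prediction error.** Put $\xi_c=(e_{z_{2c}}-e_{z_{2c-1}})/\sqrt2$ and $\theta_N=\operatorname{avg}_c\xi_cy_c$. Then $\mathbb E\xi_c^2\le d^2$, and $\mathbb E\theta_N=\theta$ by (1). Since $\|y_c\|^2\le G$, we have $\mathbb E\|\theta_N-\theta\|^2\le d^2G/N$. For $v=(I-\Pi)\theta_N$, the Cauchy–Schwarz inequality gives

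$$\|v\|^4=(v^T\theta_N)^2\le(\operatorname{avg}_c\xi_c^2)\,v^TB_Nv .$$

With (7), this shows that $\|(I-\Pi)\theta\|^2=O_P(d^2\tau_0)$.

Fold 2 is independent of $\Pi$. By Step 1, $\mathbb E\|\Pi(\bar Z-\theta)\|^2=\mathbb E\operatorname{tr}(\Pi\Sigma)/n_0\le(J+2Gs^2)/n_0$. Therefore

$$\Delta(\Pi\bar Z)=O_P\Big(\frac{d^2s^2}{\sqrt G}+\frac{d^2}{\sqrt{Gn}}+\frac{d^2+s^2+G^{-1/2}}n\Big).$$

If $d^4\le G\epsilon^2$, the hypotheses make all three terms $o(\epsilon^2)$. If $d^4>G\epsilon^2$, then $n\epsilon^2\to\infty$ and $\Delta(\bar Z)=O_P(1/n)=o_P(\epsilon^2)$. In either case one candidate has error $o_P(\epsilon^2)$.

**Step 4: the list.** By Lemma 3 and Step 1, the selected candidate has $U(t)\le o_P(\epsilon^2)$, and hence $\Delta(t)=o_P(\epsilon^2)$. The set $R_{\epsilon/2}$ omits at most $4G\Delta(t)/\epsilon^2=o_P(G)$ members of $D$. With probability tending to one, it has at least $\kappa G/2$ members and passes step 5 of the algorithm. The sets $R_x$ are nested, so the returned list then contains it. □

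## Appendix C

We first record the properties of $F_T$. We have $F_T(0)=1$ and $0\le F_T(y)\le\min\{1,4/(Ty)^2\}$ on $[-1,1]$.

The ratio $\sin T\vartheta/(T\sin\vartheta)$ is an average of exponentials $e^{il\vartheta}$ with $|l|<T$. The derivative of $\arcsin(y/2)$ has modulus below one for complex $|y|\le3/2$. Hence $|F_T(y')|\le e^{2T|y'-y|}$ for $y\in[-1,1]$ and complex $y'$ with $|y'-y|\le1/2$. For $1\le r\le2T$, Cauchy's estimate on a circle of radius $r/(4T)$ gives

$$|F_T^{[r]}(y)|\le e^{r/2}(4T/r)^r\le(7T/r)^r,\qquad y\in[-1,1].\tag{8}$$

In Algorithm 2 we have $\zeta\ge\hat\rho\ge1/n_0$, so $2T\le n_0$ and Lemma 2 applies. Let $\rho_2$ refer to $W/\sigma$, whose covariances are at most one in absolute value. Using (8), $\binom{n_0}r\ge(n_0/r)^r$ and $r^r\ge r!$, we get

$$\operatorname{Var}(\hat F\mid\text{folds 1–3})\le\rho_2\sum_{r\ge1}\frac{(49T^2/n_0)^r}{r!}\le\rho_2\,\zeta^{-1/2}.\tag{9}$$

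Below, $\beta=\mathbb E(W_c\mid\text{fold 1})$ and $\Delta=\operatorname{avg}_{g\in R}(\theta_g-\beta_g)^2$.

*Proof of Theorem 1(b).* If the algorithm returns 1 there is nothing to prove. By Lemmas 1 and 3, with probability at least $1-3a$ we have $\rho_2\le\zeta$ and $\Delta\le\zeta\sigma^2/n_0$.

For a null gene, (8) gives $1\le F_T(\beta_g/\sigma)+7T|\beta_g-\theta_g|/\sigma$. The right side is nonnegative for every gene. So, on the event above,

$$\mathrm{FDP}(R)-\operatorname{avg}_{g\in R}F_T(\beta_g/\sigma)\le7T\sqrt{\zeta/n_0}\le\sqrt{\tfrac12\zeta\log(1/\zeta)}\le\zeta^{1/4}.$$

By (9) and Chebyshev's inequality, $\operatorname{avg}F_T(\beta_g/\sigma)\le\hat F+a^{-1/2}\zeta^{1/4}$, except on a further event of probability at most $a$. □

*Proof of Theorem 3.* We have $\hat e_k-e_k=O_P(n^{-1/2})=o_P(d)$. So $\sigma/d$ is bounded above and away from zero in probability. Put $v_g^2=s_g^2+(\bar\mu_g-\hat\mu_g)^2$. Then $\operatorname{avg}_{g\in R}v_g^2=O_P(s_R^2+1/n)=o_P(d^2)$.

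Condition on fold 1, and let $W^\circ$ be $W$ computed with the true labels of the pair. The two agree except with probability $o(n^{-1/2})$. Replacing $W$ by $W^\circ$ therefore changes each mean by $o(\sigma/\sqrt n)$. It changes each covariance of $W/\sigma$ by $o(1)$, and each covariance of $Z-W$ by $o(\sigma/\sqrt n)=o_P(d^2)$. These bounds are uniform over genes.

By (1),

$$\mathbb EW^\circ_g-\theta_g=\sum_kw_k(\hat e_k-e_k)(\mu_{g,k}-\hat\mu_g),$$

whose square is at most $v_g^2\sum_kw_k(\hat e_k-e_k)^2$. Hence $\Delta=o_P(d^2/n)$.

Each of $W^\circ/\sigma$ and $Z-W^\circ$ is a sum, over two independent cells, of terms $b_j(z)\{h_g(X_g^j)-\hat\mu_g\}$ with $|b_j|\le2$. By conditional independence, their off-diagonal covariances are at most $Cv_gv_{g'}$ in absolute value. Both therefore have $\rho_2\le C(|R|^{-1/2}+\operatorname{avg}v_g^2)=o_P(d^2)$.

Lemmas 1 and 3 now give $\zeta\to0$, and so $T^2/n\to\infty$, in probability. Lemma 1 also gives $\rho_2=O_P(\zeta)$ in (9). It follows that $\hat q=\operatorname{avg}F_T(\beta_g/\sigma)+o_P(1)$.

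The fraction of genes with $|\beta_g-\theta_g|>xd/(2\sqrt n)$ is at most $4n\Delta/(xd)^2=o_P(1)$. Every other gene with $|\theta_g|>xd/\sqrt n$ has $F_T(\beta_g/\sigma)\le16n\sigma^2/(Txd)^2=o_P(1)$. For the remaining genes use $F_T\le1$. □

## Appendix D

The lower bounds use two lemmas. The first is the information bound of Russo and Zou[18], applied to lists.

**Lemma 4.** *Let the law of the data depend on independent random parameters $b_1,\dots,b_G$. Suppose $b_g$ determines whether $g\in\mathrm{ED}$, and put $\lambda_g=P(g\in\mathrm{ED})$. Suppose that changing any one $b_g$ changes the law of the data by at most $\iota$ in Kullback–Leibler divergence. If $G\to\infty$ and $\iota\to0$, then every rule satisfies*

$$|R\cap\mathrm{ED}|=\sum_{g\in R}\lambda_g+o_P(G).$$

*Proof.* By independence and the chain rule, the mutual information satisfies $I(b;R)\le\sum_gI(b_g;X\mid b_{-g})\le G\iota$. Let $S=\sum_{g\in R}(1[g\in\mathrm{ED}]-\lambda_g)$. If $R$ were independent of $b$, Hoeffding's lemma would give $\mathbb Ee^{x|S|}\le2e^{x^2G/8}$ for $x>0$. The variational formula for divergence then gives $x\,\mathbb E|S|\le G\iota+\log2+x^2G/8$ under the true joint law. Optimizing in $x$ yields $\mathbb E|S|\le\{G(G\iota+\log2)/2\}^{1/2}$. □

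The second is a moment-matching bound in the manner of [19].

**Lemma 5.** *Take a binary compositional model with all $\mu_{g,k}\in[1/4,3/4]$. Add independent direct effects with laws $\pi_g$, or alternatively with laws $\pi_g'$, all supported in $[-A,A]$ with $A\le1/4$. Suppose $\pi_g$ and $\pi'_g$ have the same first $r$ moments. If $G(nA^2)^{r+1}\to0$, the total variation distance between the two laws of the data tends to zero. Moreover, changing one direct effect within $[-A,A]$ changes the law of the data by at most $CnA^2$ in divergence.*

*Proof.* Reveal the subtype labels, whose law does not involve the direct effects. Given the labels, genes are independent and all success probabilities lie in $[1/8,7/8]$. This gives the last claim.

For one gene, let $p_\delta$ be the law of its $2n$ values, and let $p_\pi,p_{\pi'}$ be the mixtures. For $|\delta_0|\le A$,

$$p_\delta/p_{\delta_0}=\prod_{c=1}^{2n}\{1+(\delta-\delta_0)\xi_c\},$$

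where under $p_{\delta_0}$ the $\xi_c$ are independent and centered, with variance below 3. The integral of $(\delta-\delta_0)^l$ against $\pi'-\pi$ vanishes for $l\le r$, and is at most $2(2A)^l$ in absolute value otherwise. Expanding the product and using orthogonality gives, when $nA^2\le1$,

$$\sum\frac{(p_{\pi'}-p_\pi)^2}{p_{\delta_0}}\le4\sum_{l>r}\frac{(24nA^2)^l}{l!}\le C(nA^2)^{r+1}.$$

Since $1/p_\pi\le\int p_{\delta_0}^{-1}\,d\pi(\delta_0)$, the same bound holds for $\chi^2(p_{\pi'}\|p_\pi)$. Over all genes, the $\chi^2$ divergence is at most $\exp\{CG(nA^2)^{r+1}\}-1\to0$. □

*Proof of Theorem 2(b) and (c).* Use two subtypes $z=\pm1$ and binary genes, with

$$\phi_\pm=\tfrac12\pm\tfrac{d_0}4,\qquad\psi_\pm=\tfrac12\mp\tfrac{d_0}4,\qquad\mu_{g,\pm}=\tfrac12\pm s_0b_g,\qquad b_g\in\{0,1\}.$$

Then $e_\pm=\pm d_0$, $s_g=s_0b_g$ and $\theta_g=d_0s_0b_g$. The model is in $\mathcal C(d,s,\epsilon)$ if $d_0\le d$, $s_0\le s$, $d_0s_0=\epsilon$ and $\sum_gb_g\ge\kappa G$.

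Fix $\eta>0$. Power is at most $P(|R|\ge\eta G)+\eta/\kappa$. So it suffices to find models in the class with

$$P(|R|\ge\eta G)\le\alpha+o(1).\tag{10}$$

Passing to subsequences, we may assume that one of three cases holds.

**Case 1: $n\epsilon^2=o(s^2)$.** Take $s_0=s$, $d_0=\epsilon/s$ and all $b_g=1$. Since $nd_0^2\to0$, replacing $d_0$ by zero changes the law of the labels, and hence of the data, by $o(1)$ in total variation. After the replacement all genes are null, so $P(R\ne\emptyset)\le\alpha$. This gives (10).

**Case 2: $n\epsilon^2=o[d^2+\min\{1,d^4/(G\epsilon^2)\}]$.** Take $d_0=d$ and $s_0=\epsilon/d$, and let the $b_g$ be independent fair coins. We have

$$\big[d^2+\min\{1,d^2/(Gs_0^2)\}\big]\min(1,d^2+Gs_0^2)\le3d^2,$$

so $\iota_0=ns_0^2\min(1,d^2+Gs_0^2)\to0$.

Fix $g$ and $b_{-g}$, and draw a cell from a uniformly chosen condition $j$. Its subtype is uniform. Let $p_\pm$ be the law of $(j,X_{-g})$ given $z=\pm1$. These are product laws that do not involve $b_g$. With $\bar z=\mathbb E(z\mid j,X_{-g})$, subadditivity of squared Hellinger distance gives

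$$\mathbb E\bar z^2=\frac12\sum\frac{(p_+-p_-)^2}{p_++p_-}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2\le C(d^2+Gs_0^2).$$

Also $\mathbb E\bar z^2\le1$. Given $(j,X_{-g})$, gene $g$ has success probability $1/2+s_0b_g\bar z\in[1/4,3/4]$. Changing $b_g$ thus costs at most $Cns_0^2\,\mathbb E\bar z^2\le C\iota_0$ in divergence.

By Lemma 4, $|R\cap\mathrm{ED}|=|R|/2+o_P(G)$. Since $q<1/2$, validity gives (10) on average over $b$. Since $\kappa<1/2$, the model lies in the class with probability tending to one. So (10) holds for some model in the class.

**Case 3: $n\epsilon^2=o(G^{-1/2})$.** Take $d_0=d$, $s_0=\epsilon/d$ and all $b_g=1$. Compare this model with the one that adds independent direct effects $\pm\epsilon$, with equal probabilities. By Lemma 5 with $r=1$, the two laws of the data are within $o(1)$ in total variation. In the second, each gene is null with probability $1/2$, and Lemma 4 applies with $\iota=Cn\epsilon^2$. Validity gives (10) there, and hence in the first model.

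This proves (b). Cases 1 and 2 use error control only under compositional models, which proves (c). □

## Appendix E

*Proof of Theorem 4(a).* Write $\Lambda_i=\Lambda_\ell(\nu_i)$. If $q<\min_i\Lambda_i$, then $Y_\ell=0$ and the empty list suffices. This covers $\ell=0$.

Otherwise some feasible point of (5) satisfies the last constraint strictly. Mixing it with an optimum gives a point $x$ that satisfies that constraint strictly and has $\sum_ix_i>Y_\ell-\eta$. Choose polynomials $p_i$ of degree at most $\ell$, with $p_i(0)=1$, such that

$$\sum_ix_i\int p_i^2\,d\nu_i<q\sum_ix_i.\tag{11}$$

Fix a set $R_0$ containing $\{x_i+o(1)\}G$ genes of class $i$. For those genes put $F_g(y)=p_i(y/\epsilon)^2$. Under any pair of laws,

$$\mathrm{FDP}(R_0)\le\bar F:=\operatorname{avg}_{g\in R_0}F_g(\theta_g).$$

Let $m=2\ell$. Comparing growth at infinity gives a constant $A$, depending only on the $p_i$ and $m$, such that

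$$|F_g^{[r]}(y)|\le(A/\epsilon)^r\{1+F_g(y)\}^{1-r/m},\qquad y\in\mathbb R,\ 1\le r\le m.$$

Split the pairs into two folds of size $n_0=\lfloor n/2\rfloor$, returning the empty list if $n_0<2m$. By Lemma 2 and Hölder's inequality,

$$\operatorname{Var}\hat F\le(1+\bar F)^2v(\rho_m),\qquad v(\rho)=\sum_{r=1}^m\binom{n_0}r^{-1}\Big(\frac{A^2\rho}{\epsilon^2}\Big)^r .$$

With $a=\alpha/2$, compute $\hat\rho$ for $R_0$ on one fold and $\hat F$ on the other. Put $\hat v=\{v(\hat\rho)/a\}^{1/2}$. Return $R_0$ if $\hat v<1$ and $1+\hat F\le(1-\hat v)(1+q)$. Otherwise return the empty list.

By Lemma 1 and Chebyshev's inequality, $1+\hat F\ge(1-\hat v)(1+\bar F)$ with probability at least $1-\alpha$. On that event $R_0$ is returned only if $\bar F\le q$. So the rule is valid.

In the model of Section 4.2, direct effects shift all subtype means equally within a condition, so (6) still holds given the $u_g$. Since $\gamma<1/m$,

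$$\hat\rho=O_P(G^{-1/m}+\max_gs_g^2+1/n)=o_P(n\epsilon^2),$$

and likewise $\rho_m=o(n\epsilon^2)$. Hence $\hat v\to0$ and $\hat F-\bar F\to0$ in probability. By the law of large numbers and (11), $\bar F$ converges to a limit below $q$. So $R_0$ is returned with probability tending to one. □

*Proof of Theorem 4(b).* Fix $\eta'>0$. For each $\nu=\nu_i$ we construct a law $\nu'$ of bounded support, with the same first $2\ell+1$ moments and with $\nu'(\{0\})\ge\Lambda_\ell(\nu)-\eta'$. The construction is classical[16].

If $\nu$ has at most $\ell$ support points, a polynomial vanishing at the nonzero ones shows that $\Lambda_\ell(\nu)\le\nu(\{0\})$. Take $\nu'=\nu$.

Otherwise $\Lambda_\ell(\nu)>0$. Choose $\lambda\ge0$ with $\Lambda_\ell(\nu)-\eta'\le\lambda<\Lambda_\ell(\nu)$, and put $\mathcal L(p)=\int p\,d\nu-\lambda p(0)$. For nonzero $p$ of degree at most $\ell$,

$$\mathcal L(p^2)\ge\{1-\lambda/\Lambda_\ell(\nu)\}\int p^2d\nu>0.$$

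So $\mathcal L(p\tilde p)$ is an inner product on these polynomials. Define a symmetric operator $H$ on them by $\langle Hp,\tilde p\rangle=\mathcal L(u\,p\tilde p)$. Then $H^r1=u^r$ for $r\le\ell$, and therefore $\langle H^r1,1\rangle=\mathcal L(u^r)$ for $r\le2\ell+1$. The spectral measure of $H$ at the vector $1$ is positive, finitely supported, and has these moments. Adding mass $\lambda$ at zero gives $\nu'$.

Replace each $\nu_i$ by $\nu_i'$. The direct effects remain $O(\epsilon)$, and $G(n\epsilon^2)^{2\ell+2}\to0$. By Lemma 5, the law of the data changes by $o(1)$ in total variation.

Let $x_iG$ be the number of listed genes of class $i$. Under the new laws, Lemma 4 gives

$$|R\cap\mathrm{ED}|/G\ge\sum_ix_i\Lambda_i-\eta'-o_P(1).$$

By validity, with probability at least $1-\alpha-o(1)$ we have $\sum_ix_i(\Lambda_i-q)\le2\eta'$ and $0\le x_i\le\omega_i+\eta'$. By compactness, the maximum of $\sum_ix_i$ under these constraints tends to $Y_\ell$ as $\eta'\to0$. Choose $\eta'$ so that this maximum is at most $Y_\ell+\eta$, and transfer the bound back to the original laws. □
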